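# The Price of Convexity in Online Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can follow a drifting label distribution, without seeing labels, by re-weighting its predicted probabilities. Efficient algorithms are known to match the best re-weighting in 0-1 loss when that loss is convex in the weights, or when the model is suitably calibrated. We remove both assumptions. For any finite-precision model with $M$ classes, our algorithm has average error at most $1+\varepsilon$ times that of the best re-weighting, plus a term of order $\sqrt{M/T}$ after $T$ rounds. It runs in time $M^{O(1/\sqrt\varepsilon)}\mathrm{poly}(T)$.

The algorithm uses a convex surrogate loss in a larger parameter space, and we determine how large that space must be. A factor of $2$ takes $\Theta(M^2)$ parameters, $4/3$ takes $\Theta(M^3)$, and $6/5$ takes $\Theta(M^4)$. In general, the best factor that any convex surrogate attains with $O(M^k)$ parameters is exactly $1+1/(\lfloor (k+1)^2/4\rfloor-1)$.

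## 1 Introduction

Under *label shift*, the class frequencies change after a model is trained, while the distribution of each class stays the same. The usual remedy multiplies each predicted probability by a class weight [2, 3]. Wu, Guo, Su and Weinberger [1] introduced the online version of this problem, in which the frequencies change in every round and no test label is ever revealed. Their goal was to match the 0-1 loss of the best weights in hindsight.

They reach this goal with two efficient algorithms, each under a strong assumption. Online Gradient Descent (OGD) needs the expected 0-1 loss to be convex in the weights. Follow The History needs the true class frequencies to give the best weights, which is a form of calibration. They leave the relaxation of convexity as an open problem. Later work obtains dynamic regret bounds, but it either uses a convex loss [5] or compares only with the weights given by the true frequencies [6]. For a miscalibrated model, those weights can be far from the best ones.

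The obstacle is computational. The loss is linear in the class frequencies, so classical methods give vanishing regret if the best weights can be computed [7, 8]. Computing them is NP-hard, even approximately.

We show that the obstacle can be avoided by predicting with classifiers that are not themselves re-weightings. Our results are as follows.

- **An approximation scheme (Theorems 2 and 3).** For every fixed $\varepsilon>0$, a polynomial-time algorithm comes within a factor $1+\varepsilon$ of the best re-weighting. It needs no convexity, differentiability, Lipschitz or calibration assumption. The additive term has the $T^{-1/2}$ rate of [1] and does not depend on $\varepsilon$. A variant competes with the best re-weighting of each round.
- **The exact price of convexity (Theorem 1).** The algorithm rests on a new convex upper bound on the 0-1 loss. For every approximation factor above $1$, we find the least dimension of such a bound, up to a factor independent of $M$. The upper and lower bounds come from the same Gaussian quadrature rule, which is why they meet.
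- **Limits (Theorem 4).** Under standard hardness assumptions, an efficient algorithm that outputs re-weightings attains no constant factor. Moreover, no algorithm attains $1+\varepsilon$ in time polynomial in both $M$ and $1/\varepsilon$.

## 2 Problem Setting

The label space is $[M]=\{1,\dots,M\}$ with $M\ge2$. We write $\mathbf e_y$ for the one-hot vector of label $y$, and $\mathbf 1_J$ for the indicator vector of a set $J$.

The base model $f_0$ is arbitrary, except that its output has finite precision. Its predicted probabilities on input $\mathbf x$ are proportional to a nonzero *score vector* $\mathbf s(\mathbf x)\in\{0,\dots,2^B-1\}^M$, where $B\ge1$.

**Re-weighted classifiers.** A nonzero weight vector $\mathbf p\in\mathbb R_{\ge0}^M$ and a score vector $\mathbf s$ rank the labels by decreasing $\mathbf p[y]\,\mathbf s[y]$, with ties going to the smaller label. The classifier $g_{\mathbf p}(\mathbf s)$ returns the first label in this ranking. This is the hypothesis space of [1], with the training frequencies absorbed into $\mathbf p$.

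**Online label shift.** Let $Q_0$ be the training distribution. Nature fixes label distributions $\mathbf q_1,\dots,\mathbf q_T$. In round $t$ the learner chooses a possibly randomized classifier $h_t$. Nature then independently draws $y_t\sim\mathbf q_t$ and $\mathbf x_t\sim Q_0(\cdot\mid y_t)$, and reveals only $\mathbf x_t$.

Let $\mathbf r(h)[y]=\mathbb P(h(\mathbf x)\ne y\mid y)$ be the error of $h$ on class $y$. The expected 0-1 loss and the benchmark are

$$\ell(h;\mathbf q)=\langle \mathbf r(h),\mathbf q\rangle,\qquad \mathrm{OPT}=\min_{\mathbf p}\frac1T\sum_{t=1}^T\ell(g_{\mathbf p};\mathbf q_t).$$

**Assumption 1 (Access to the training distribution).** The learner can sample from $Q_0(\cdot\mid y)$ for each $y$. It also knows a map $\Gamma$ such that $\mathbb E[\Gamma(\mathbf x)\mid y]=\mathbf e_y$ for all $y$ and $\|\Gamma(\mathbf x)\|_2\le\kappa$ for all $\mathbf x$.

Then $\hat{\mathbf q}_t=\Gamma(\mathbf x_t)$ is an unbiased estimate of $\mathbf q_t$, and necessarily $\kappa\ge1$. The assumption holds in the setting of [1], where $Q_0$ is known and $f_0$ has an invertible confusion matrix $C$. There one takes $\Gamma(\mathbf x)=(C^\top)^{-1}\mathbf e_{f_0(\mathbf x)}$.

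Our running times count arithmetic operations, samples, and evaluations of $\mathbf s$ and $\Gamma$.

## 3 Reduction to Convex Optimization

To apply gradient methods to an arbitrary model, we need a convex loss that bounds the error from above and charges little to every re-weighting. We allow any parameterization and any prediction rule.

**Definition 1.** An *$\alpha$-surrogate of dimension $D$* consists of:

- a convex set $\mathcal W\subseteq\mathbb R^D$, with a point $\mathbf w_{\mathbf p}\in\mathcal W$ for each $\mathbf p$;
- a distribution $h_{\mathbf w}(\mathbf s)$ over labels for each $\mathbf w\in\mathcal W$ and each $\mathbf s$;
- a convex function $\phi(\cdot\,;\mathbf s,y):\mathcal W\to\mathbb R$ for each $\mathbf s$ and $y$.

For all $\mathbf w,\mathbf p,\mathbf s,y$, they must satisfy

$$1-h_{\mathbf w}(\mathbf s)[y]\le\phi(\mathbf w;\mathbf s,y),\qquad \phi(\mathbf w_{\mathbf p};\mathbf s,y)\le\alpha\cdot\mathbb 1[g_{\mathbf p}(\mathbf s)\ne y].$$

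Like the hinge loss, such a surrogate is fixed independently of the data distribution. Minimizing its expectation gives error at most $\alpha$ times that of the best re-weighting, on every distribution.

Let $D(M,B,\alpha)$ be the least dimension of an $\alpha$-surrogate. Define

$$\theta_k=\frac1{\lfloor (k+1)^2/4\rfloor},\qquad \alpha_k=\frac1{1-\theta_k}.$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\alpha_k$ | $\infty$ | $2$ | $4/3$ | $6/5$ | $9/8$ | $12/11$ | $16/15$ |

**Theorem 1 (Price of convexity).**

(a) For $k\ge2$, we have $D(M,B,\alpha_k)\le(2^BM)^k$.

(b) For $k\ge1$ and $1\le\alpha<\alpha_k$, we have $D(M,B,\alpha)=\Omega(M^{k+1})$ as $M\to\infty$. The constant depends only on $k$ and $\alpha$.

(c) There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/12$ and $M\ge2/\varepsilon$,
$$D(M,B,1+\varepsilon)+1\ge\tfrac1{49}(\varepsilon M)^{c/\sqrt\varepsilon}.$$

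In particular, for fixed $B$ and $\alpha_k\le\alpha<\alpha_{k-1}$, the least dimension is $\Theta(M^k)$.

The case $k=1$ of (b) shows that $O(M)$ parameters give no constant factor, however they are used. The constant in (b) comes from Ramsey's theorem and is very small. Part (c) has a less precise exponent but is uniform in $\varepsilon$.

We now describe the surrogate behind (a). All proofs are in the appendix.

**Local comparisons.** An *encoding of order $k$* consists of points $\mathbf w_{\mathbf p}$ and linear functions $W_{S,y}(\cdot\,;\mathbf s)$, one for each $S\subseteq[M]$ with $|S|\le k$ and each $y\in S$. They must satisfy

$$W_{S,y}(\mathbf w_{\mathbf p};\mathbf s)=\mathbb 1[\,y\text{ is ranked first in }S\text{ by }\mathbf p\text{ and }\mathbf s\,].\tag{1}$$

The simplest encoding is a *table* with one coordinate for each triple $(S,y,\mathbf s|_S)$. It has at most $(2^BM)^k$ coordinates. A general vector $\mathbf w$ need not agree with any ranking, and our task is to turn it into a prediction.

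**A quadrature rule.** We use the Gauss–Radau rule for odd $k$ and the Gauss–Lobatto rule for even $k$ [22, 25.4.31–32]. After rescaling, each is a finitely supported probability measure $\nu_k$ on $[0,1]$ with these properties:

- It gives every polynomial of degree at most $k-1$ the same mean as the uniform measure does.
- It has mass $\theta_k$ at $0$.
- Its other atoms are $\lfloor (k-1)/2\rfloor$ points $u_j\in(0,1)$, together with the point $1$ when $k$ is even.

Define

$$\Psi(u)=(1-u)^{\mathbb 1[k\text{ even}]}\prod_j\Big(1-\frac{u}{u_j}\Big)^2=\sum_{i=0}^{k-1}c_i(1-u)^i .$$

For $k=2,3,4$, this is $1-u$, $(1-\frac32u)^2$ and $(1-u)(1-2u)^2$. The polynomial has degree $k-1$ and vanishes at every atom of $\nu_k$ except $0$. Hence

$$\Psi\ge0\text{ on }[0,1],\qquad\Psi(0)=1,\qquad\int_0^1\Psi(u)\,du=\theta_k.\tag{2}$$

**The surrogate.** Fix a nonempty set $J$ of labels. Draw a probability vector $\lambda$ uniformly from the simplex on $J$, and then draw $j_1,j_2,\dots$ independently from $\lambda$. For $y\in J$, define

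$$R_{J,y}=\sum_{i=0}^{k-1}c_i\,\mathbb E\,W_{\{y,j_1,\dots,j_i\},y},\qquad
L_{J,y}=1-\frac1{|J|}-\alpha_k\Big(R_{J,y}-\frac1{|J|}\sum_{j\in J}R_{J,j}\Big).$$

These are affine functions of $\mathbf w$. The expectations are finite averages, because $j_1,\dots,j_i$ form a uniformly random multiset of size $i$ from $J$. Our surrogate is

$$\phi(\mathbf w;\mathbf s,y)=\max_{J\ni y}L_{J,y}(\mathbf w;\mathbf s).$$

The maximum is over exponentially many sets, but we never compute it. The following rule examines at most $M$ of them.

> **Algorithm 1: Prediction by elimination.** Input: $\mathbf w,\mathbf s$.
>
> 1. Set $J=[M]$.
> 2. While $E=\{y\in J:L_{J,y}(\mathbf w;\mathbf s)>1\}$ is nonempty, set $J_y=J$ for each $y\in E$, and then remove $E$ from $J$.
> 3. For each $y\in J$, set $J_y=J$ and $h_{\mathbf w}(\mathbf s)[y]=1-L_{J,y}(\mathbf w;\mathbf s)$. Give all other labels probability $0$.

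**Lemma 1.** Let $k\ge2$. For any encoding of order $k$:

(i) $L_{J,y}(\mathbf w_{\mathbf p};\mathbf s)\le\alpha_k\mathbb 1[g_{\mathbf p}(\mathbf s)\ne y]$ whenever $y\in J$.

(ii) For every $\mathbf w$, Algorithm 1 returns a probability vector, and $1-h_{\mathbf w}(\mathbf s)[y]\le L_{J_y,y}(\mathbf w;\mathbf s)$ for every $y$.

## 4 Online Adaptation Algorithms

### 4.1 Lifted Online Gradient Descent

The usual regret bound for OGD on $\mathbf w$ would grow with the size of the encoding. We avoid this by using the test stream only to update a vector $\mathbf z\in[0,2]^M$ of *error budgets*, one for each class. Between rounds, we train $\mathbf w$ on samples from $Q_0$ until it meets these budgets.

We also replace the table by an encoding whose cost is polynomial in $B$.

**Lemma 2.** There is an encoding of order $k$ with $\|\mathbf w_{\mathbf p}\|_2\le1$ and $\|\nabla L_{J,y}\|_2\le G$, where $G=(BM)^{O(k)}$. Each $\nabla L_{J,y}$ is a sparse vector that can be computed in time $(BM)^{O(k)}$.

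The parameters of the algorithm are

$$\eta=\frac1\kappa\sqrt{\frac{M+1}T},\quad\delta=\frac1{\sqrt T},\quad\beta=\frac\delta{1+G^2},\quad N_{\max}=\Big\lceil\frac{8MT}{\beta\delta}\Big\rceil,\quad m=\Big\lceil\frac{\ln(2N_{\max}MT^2)}{2\delta^2}\Big\rceil.$$

We write $\mathrm{clip}$ for projection onto $[0,2]^M$.

> **Algorithm 2: Lifted OGD.** Start with $\mathbf z=\mathbf 1$ and $\mathbf w=\mathbf 0$. In round $t=1,\dots,T$:
>
> 1. *Test.* For each $y$, draw $m$ fresh samples from $Q_0(\cdot\mid y)$ and run Algorithm 1 on each. Let $\Lambda_y$ be the average of the $m$ affine functions $L_{J_y,y}(\cdot\,;\mathbf s(\mathbf x))$, with the sets $J_y$ held fixed.
> 2. *Repair.* If $\Lambda_y(\mathbf w)>\mathbf z[y]+3\delta$ for some $y$, pick one such $y$. Set $\mathbf z\leftarrow\mathrm{clip}(\mathbf z+\beta\mathbf e_y)$ and $\mathbf w\leftarrow\mathbf w-\beta\nabla\Lambda_y$, and return to step 1.
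> 3. *Predict.* Set $\mathbf z_t=\mathbf z$ and use $h_t=h_{\mathbf w}$.
> 4. *Adapt.* Observe $\mathbf x_t$ and set $\mathbf z\leftarrow\mathrm{clip}(\mathbf z-\eta\hat{\mathbf q}_t)$.
>
> Once $N_{\max}$ tests have been made in total, skip steps 1 and 2.

**Theorem 2 (Regret bound for Lifted OGD).** Let Assumption 1 hold and let $k\ge2$. For every base model and every sequence $\mathbf q_1,\dots,\mathbf q_T$, Algorithm 2 satisfies

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(h_t;\mathbf q_t)\Big]\le\alpha_k\,\mathrm{OPT}+7\kappa\sqrt{\frac MT}.$$

Its total running time is $(BM)^{O(k)}\,\tilde O(T^3)$.

For $0<\varepsilon\le1$, take $k=\lceil2/\sqrt\varepsilon\rceil$. Then $1/\theta_k\ge k(k+2)/4\ge1+1/\varepsilon$, so $\alpha_k\le1+\varepsilon$. This is the promised approximation scheme.

The proof uses the comparator only through its encoding. The table can encode every classifier of the form $\arg\max_y\rho_y(\mathbf s[y])$, for arbitrary functions $\rho_1,\dots,\rho_M$. With a rescaled table, the same bound therefore holds against all class-wise recalibrations of the scores, in time $(2^BM)^{O(k)}\tilde O(T^3)$.

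### 4.2 Tracking the Best Weights

The best weights change with $\mathbf q_t$. To follow them, we run one copy of Algorithm 2 for each power of two $\tau\le T$, and restart that copy every $\tau$ rounds. We combine the copies with Hedge [27], charging each copy the observable loss $\langle\mathbf z_t,\hat{\mathbf q}_t\rangle$.

Let $V=\sum_{t=2}^T\|\mathbf q_t-\mathbf q_{t-1}\|_1$. The algorithm does not need to know $V$.

**Theorem 3 (Dynamic regret).** Let Assumption 1 hold, and let $k\ge2$ and $T\ge4$. The combined algorithm runs in time $(BM)^{O(k)}\mathrm{poly}(T)$ and satisfies

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(h_t;\mathbf q_t)\Big]\le\frac{\alpha_k}T\sum_{t=1}^T\min_{\mathbf p}\ell(g_{\mathbf p};\mathbf q_t)+O\Bigg(\Big(\frac{\kappa^2MV}T\Big)^{1/3}+\kappa\sqrt{\frac{M\log\log T}T}\Bigg).$$

Up to logarithmic factors, the dependence on $V$ and $T$ is that of [5, 6]. Here it holds for the 0-1 loss of an arbitrary model, against the best re-weighting of each round.

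## 5 Hardness

Theorem 2 departs from the goal of [1] in two ways: its classifiers are not re-weightings, and its factor exceeds $1$. We show that both departures are needed, even when $\mathbf q_t$ is constant.

Call an algorithm *efficient with factor $\alpha$* if the following holds on all instances with $B=2$ and $\kappa\le3$. It runs in time $\mathrm{poly}(M,T)$, and its expected average loss is at most $\alpha\,\mathrm{OPT}+\mathrm{poly}(M)\,T^{-c}$ for a constant $c>0$.

**Theorem 4.**

(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that predicts with explicit re-weightings $g_{\mathbf p_t}$ has a factor $\alpha<1.36$. If the Unique Games Conjecture also holds, no such algorithm has any constant factor.

(b) Suppose that an algorithm takes $\varepsilon$ as input and is efficient with factor $1+\varepsilon$, with running time and additive term also polynomial in $1/\varepsilon$. Then disjunctions are agnostically learnable in polynomial time.

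The conclusion of (b) would make DNF formulas PAC learnable in polynomial time [25]. This would contradict the random $K$-SAT assumption of [26].

## 6 Related Work

Offline label shift is usually corrected by maximum likelihood [2, 4] or by inverting a confusion matrix [3]. Our online setting, benchmark and estimator $\hat{\mathbf q}_t$ come from Wu et al. [1]. Bai et al. [5] prove dynamic regret bounds for convex losses. Baby et al. [6] replace convexity by a Lipschitz condition and compete with the re-weighting given by the true $\mathbf q_t$. The statistical side of the problem is closely related to the sequential compound decision problem [7]. We know of no published polynomial-time algorithm that comes within $1+\varepsilon$ of the best re-weighting of an arbitrary model.

The closest computational work concerns sleeping experts. When the scores are in $\{0,1\}$, a re-weighting selects the best available label under a fixed ranking. Kanade and Steinke [10] show that competing with the best ranking is as hard as learning DNF. For the case of one correct action per round, revealed to the learner, Emamjomeh-Zadeh et al. [9] combine pairwise learners in a tournament. Their factor is logarithmic in the number of available actions. They also extend the hardness result to this case, and our proof of Theorem 4(b) adapts their device of choosing a correct label at random.

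Several parts of our algorithm have precedents. Local variables are the basis of the Sherali–Adams hierarchy [12], and polynomial approximation is a standard tool in agnostic learning [13]. The maximum over label sets has the form of the adversarial 0-1 surrogate of Fathony et al. [11]. The difference is that our potentials $R_{J,y}$ depend on the set $J$, which keeps the loss of every re-weighting bounded. Algorithm 1 resembles Nanson's voting rule. The repair step follows the approximate projections of Kakade et al. [14] and Garber [15]. The restart argument is that of Besbes et al. [16].

Klivans and Sherstov [17] use approximate rank to limit regression methods for agnostic learning. Theorem 1(c) is a reduction to Sherstov's rank bound [18]. The proof of Theorem 1(b) combines a random restriction, in the spirit of Chan et al. [20], with the classical use of Ramsey's theorem to obtain order invariance [21].

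## 7 Conclusion

Online adaptation to label shift does not need convexity or calibration to be efficient. In polynomial time and without test labels, a learner can come within any fixed factor above $1$ of the best re-weighting of any model. A convex surrogate with $O(M^k)$ parameters can reach the factor $\alpha_k$ and no smaller one.

Two questions remain. First, our algorithm uses many samples from $Q_0$, and we have neither optimized that number nor tested the method on data. Second, Theorem 1 concerns surrogates fixed in advance. An algorithm that chooses its features from the data might have an exponent smaller than $1/\sqrt\varepsilon$.

## Appendix A: Proofs for Section 3

### A.1 The upper bound

**Proof of Lemma 1.** (i) Let $K=|J|$. Let $U_y$ be the $\lambda$-mass of the labels in $J$ ranked strictly before $y$. Given $\lambda$, label $y$ is first in $\{y,j_1,\dots,j_i\}$ with probability $(1-U_y)^i$. By (1) and (2),

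$$R_{J,y}(\mathbf w_{\mathbf p};\mathbf s)=\mathbb E\,\Psi(U_y)\ge0.$$

The first label of $J$ has $U_y=0$, and so $R_{J,y}=1$.

The other $K-1$ values $U_y$ are the partial sums of a uniformly random probability vector. They are distributed as the order statistics of $K-1$ independent uniform variables on $[0,1]$. Therefore

$$\frac1K\sum_{j\in J}R_{J,j}(\mathbf w_{\mathbf p};\mathbf s)=\frac{1+(K-1)\theta_k}K=\theta_k+\frac1{\alpha_kK}.$$

Since $1+\alpha_k\theta_k=\alpha_k$, this gives

$$L_{J,y}(\mathbf w_{\mathbf p};\mathbf s)=\alpha_k\big(1-R_{J,y}(\mathbf w_{\mathbf p};\mathbf s)\big)\le\alpha_k.$$

If $g_{\mathbf p}(\mathbf s)=y$, then $y$ is first in $J$ and the value is $0$.

(ii) For every $\mathbf w$, the definition gives $\sum_{y\in J}(1-L_{J,y})=1$. Hence $E\ne J$, and the loop ends with a nonempty set $J$. At that point the numbers $1-L_{J,y}$ are nonnegative and sum to $1$.

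A surviving label has $1-h_{\mathbf w}(\mathbf s)[y]=L_{J_y,y}$. An eliminated label has $1-h_{\mathbf w}(\mathbf s)[y]=1<L_{J_y,y}$. ∎

**Proof of Theorem 1(a).** Use the table encoding, and let $\mathcal W$ be the whole space. There are at most $M^k$ pairs $(S,y)$, each with at most $2^{Bk}$ values of $\mathbf s|_S$. The function $\phi$ is a maximum of affine functions, so it is convex. Lemma 1 gives both inequalities in Definition 1. ∎

### A.2 From convex to affine functions

Fix an $\alpha$-surrogate of dimension $D$, with $\alpha\ge1$, and a finite set $\Omega$ of weight vectors. Let $\mathcal F$ be the space of functions on $\Omega$ of the form $\mathbf p\mapsto t+\langle\boldsymbol\xi,\mathbf w_{\mathbf p}\rangle$. Its dimension is at most $D+1$.

**Lemma 3.** Let $J\subseteq[M]$ be nonempty, and set $b_y(\mathbf p)=1-\alpha\mathbb 1[g_{\mathbf p}(\mathbf 1_J)\ne y]$. There are functions $a_y\in\mathcal F$, for $y\in J$, such that on $\Omega$,

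$$a_y\ge b_y,\qquad\sum_{y\in J}a_y=1,\qquad|a_y|\le\alpha|J|.$$

**Proof.** Consider the linear program

$$\max\ \sum_{y\in J}\mathbb E_{\mathbf p\sim\mu_y}b_y(\mathbf p)\qquad\text{subject to}\quad\mathbb E_{\mathbf p\sim\mu_y}\mathbf w_{\mathbf p}=\mathbf w\ \text{ for all }y\in J.$$

The variables are distributions $\mu_y$ on $\Omega$ and a free vector $\mathbf w\in\mathbb R^D$. The program is feasible, and every feasible $\mathbf w$ lies in $\mathcal W$. By Definition 1 and Jensen's inequality,

$$\mathbb E_{\mu_y}b_y\le1-\phi(\mathbf w;\mathbf 1_J,y)\le h_{\mathbf w}(\mathbf 1_J)[y].$$

The value of the program is therefore at most $1$.

By linear programming duality, there are $t_y$ and $\boldsymbol\xi_y$ with

$$t_y+\langle\boldsymbol\xi_y,\mathbf w_{\mathbf p}\rangle\ge b_y(\mathbf p)\ \text{ on }\Omega,\qquad\sum_y\boldsymbol\xi_y=\mathbf 0,\qquad\sum_yt_y\le1.$$

Increase one $t_y$ so that the last sum equals $1$, and let $a_y(\mathbf p)=t_y+\langle\boldsymbol\xi_y,\mathbf w_{\mathbf p}\rangle$. The first two claims follow. They imply $1-\alpha\le a_y\le1+(|J|-1)(\alpha-1)$, which gives the third. ∎

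### A.3 The sharp lower bound

**Proof of Theorem 1(b).** Since $\alpha(1-\theta_k)<1$, we can fix an integer $K>k$ with

$$K\big(1-\alpha(1-\theta_k)\big)\ge2.\tag{3}$$

Let $N$ be the integer specified in Step 2. It depends only on $k$, $K$ and $\alpha$. Take $M\ge K$, and let $\Omega=[N]^M$ with the uniform measure. Set $\tau=(D+1)(K/M)^{k+1}$. It suffices to derive a contradiction from

$$\tau\le N^{-K}(8\alpha K^2)^{-2}.\tag{4}$$

*Step 1: on some set of labels, only interactions of order at most $k$ matter.* Every function $f$ on $\Omega$ has the orthogonal Hoeffding decomposition

$$f=\sum_{S\subseteq[M]}f^S,\qquad f^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E\big[f\ \big|\ \mathbf p|_{S'}\big].$$

The component $f^S$ depends only on $\mathbf p|_S$ and satisfies $\|f^S\|_\infty\le2^{|S|}\|f\|_\infty$. Moreover, $\mathbb E[f\mid\mathbf p|_J]=\sum_{S\subseteq J}f^S$.

Let $\Pi_Jf=\sum_{S\subseteq J,\,|S|>k}f^S$, and let $(f_i)$ be an orthonormal basis of $\mathcal F$. A uniformly random $K$-set $J$ contains a given $S$ with probability at most $(K/M)^{|S|}$. By orthogonality,

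$$\mathbb E_J\sum_i\|\Pi_Jf_i\|_2^2\le\tau.$$

Fix a set $J$ for which the sum is at most $\tau$. By Cauchy–Schwarz, $\|\Pi_Jf\|_2\le\sqrt\tau\,\|f\|_2$ for all $f\in\mathcal F$.

Take the functions $a_y$ of Lemma 3 for this $J$. Since $\Pi_Ja_y$ depends on only $K$ coordinates, (4) gives

$$\|\Pi_Ja_y\|_\infty\le N^{K/2}\|\Pi_Ja_y\|_2\le N^{K/2}\sqrt\tau\,\alpha K\le\frac1{8K}.$$

Let $\bar a_y=\mathbb E[a_y\mid\mathbf p|_J]$. The function $b_y$ depends only on $\mathbf p|_J$, so

$$\bar a_y\ge b_y,\qquad\sum_{y\in J}\bar a_y=1,\qquad\Big|\bar a_y-\sum_{S\subseteq J,\,|S|\le k}a_y^S\Big|\le\frac1{8K}.\tag{5}$$

*Step 2: on some set of weights, only their order matters.* Color each $k$-subset $\{n_1<\dots<n_k\}$ of $[N]$ as follows. Consider every $y\in J$, every $S\subseteq J$ with $|S|\le k$, and every bijection $\sigma:S\to[|S|]$. Record the value of $a_y^S$ at the point $\mathbf p[j]=n_{\sigma(j)}$, $j\in S$, rounded down to a multiple of $2^{-K}/(8K)$. The color is the list of these records.

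Since $|a_y^S|\le2^k\alpha K$, the number of colors is bounded in terms of $k$, $K$ and $\alpha$ alone. By Ramsey's theorem, we can choose $N$ so that every coloring with that many colors has a set of size $K+k$ whose $k$-subsets all share one color.

Let $H$ consist of the $K$ smallest elements of this set. Any subset of $H$ of size at most $k$ can be completed to a $k$-subset using the $k$ largest elements. Hence, when $\mathbf p|_S$ takes distinct values in $H$, the rounded value of $a_y^S$ depends only on their relative order.

Identify each ranking $\pi$ of $J$ with the assignment of the values in $H$ to $J$ that produces it. There are at most $2^K$ sets $S$. So (5) gives functions $F_y$ with

$$|\bar a_y(\pi)-F_y(\pi)|\le\frac1{4K}\quad\text{for every ranking }\pi,\tag{6}$$

where each $F_y$ is a sum of functions of the relative order of at most $k$ labels.

*Step 3: such functions cannot detect the winner.* Let $\mu$ be the uniform distribution on rankings of $J$. For $y\in J$, define another distribution $\mu_y$. Give $y$ a position drawn from $\nu_k$, and give the other labels independent uniform positions in $[0,1]$. Rank the labels by increasing position. Under $\mu_y$, label $y$ is first with probability at least $\theta_k$.

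We claim that $\mu_y$ orders every set $S$ with $|S|\le k$ uniformly. This is clear if $y\notin S$. Otherwise, consider an order of $S$ with $i$ labels before $y$ and $i'$ after it. Given that $y$ has position $u$, this order has probability

$$\frac{u^i(1-u)^{i'}}{i!\,i'!}.$$

This is a polynomial of degree at most $k-1$. Its mean under $\nu_k$ thus equals its mean under the uniform measure, which is $1/|S|!$. This proves the claim.

It follows that $\mathbb E_{\mu_y}F_y=\mathbb E_\mu F_y$. Combining (3), (5) and (6),

$$2\le\sum_{y\in J}\mathbb E_{\mu_y}b_y\le\sum_{y\in J}\mathbb E_{\mu_y}F_y+\frac14=\mathbb E_\mu\sum_{y\in J}F_y+\frac14\le\frac32.$$

This is a contradiction. Hence $D+1>N^{-K}(8\alpha K^2)^{-2}(M/K)^{k+1}$. ∎

### A.4 The uniform lower bound

**Proof of Theorem 1(c).** We use the following published bound. Split $n$ Boolean variables into $K<n$ blocks of equal size. Form the $\pm1$ matrix whose rows are assignments, whose columns choose one literal from each block, and whose entries give the OR of the chosen literals. By [18, Theorem 1.4], any real matrix within $1/6$ of it in every entry has rank at least $\frac1{49}(n/K)^d$. Here $d$ is the $1/3$-approximate degree of the OR of $K$ bits, and $d=\Omega(\sqrt K)$ by [19].

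Take $K=\lfloor1/(12\varepsilon)\rfloor$ and $n=K\lfloor(M-1)/(2K)\rfloor$. Then $K\ge1/(24\varepsilon)$ and $n/K\ge\varepsilon M\ge2$. Use $2n$ labels for the literals, and one more label $\bot$.

For each assignment, put in $\Omega$ the vector with weight $3$ on the true literals, $2$ on $\bot$, and $1$ elsewhere. For each column, let $J$ consist of its $K$ literals and $\bot$. Then $g_{\mathbf p}(\mathbf 1_J)=\bot$ exactly when the OR is false.

Apply Lemma 3 with $\alpha=1+\varepsilon$. The functions $a_y$ sum to $1$, each is at least $-\varepsilon$, and that of the winning label is at least $1$. Hence

$$\big|a_\bot(\mathbf p)-\mathbb 1[g_{\mathbf p}(\mathbf 1_J)=\bot]\big|\le K\varepsilon\le\frac1{12}.$$

Up to a global sign, the functions $2a_\bot-1$ approximate the columns of the matrix within $1/6$. They all lie in $\mathcal F$, so $D+1\ge\frac1{49}(\varepsilon M)^d$. ∎

## Appendix B: Proofs for Section 4

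**Proof of Lemma 2.** For $y\ne j$, consider the ratio $\mathbf s[y]/\mathbf s[j]\in[0,\infty]$. Read $0/0$ as $\infty$ if $y<j$, and as $0$ if $y>j$. For fixed $\mathbf p$, the indicator that $y$ is ranked before $j$ is a nondecreasing function of this ratio.

Give a finite ratio the integer key $\lfloor4^B\mathbf s[y]/\mathbf s[j]\rfloor$, and give $\infty$ the key $2^{3B}$. Distinct finite ratios differ by more than $4^{-B}$, so the key is strictly increasing in the ratio. Thus $y$ is ranked before $j$ exactly when a $(3B+1)$-bit key, determined by $\mathbf s$, lies in an upper interval determined by $\mathbf p$.

This upper interval is a disjoint union of at most $3B+2\le5B$ dyadic intervals. Each key lies in $3B+2$ dyadic intervals. The indicator is therefore an inner product of two 0-1 vectors indexed by dyadic intervals. One depends on $\mathbf s$, the other depends on $\mathbf p$, and each has at most $5B$ ones.

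Take tensor products over $j\in S\setminus\{y\}$, and then the direct sum over the pairs $(S,y)$. This gives (1). The vector $\mathbf w_{\mathbf p}$ has at most $(5BM)^k$ ones, and $\nabla W_{S,y}$ has at most $(5B)^k$. Divide the former by $(5BM)^k$ and multiply the latter by the same number. Then $\|\mathbf w_{\mathbf p}\|_2\le1$. Since $\alpha_k\le2$,

$$\|\nabla L_{J,y}\|_2\le4(5BM)^{2k}\sum_i|c_i|.$$

To bound the sum, expand $\Psi$ in the shifted Legendre polynomials of degree less than $k$. These are bounded by $1$ on $[0,1]$, so by (2) each coefficient is at most $2k$ in absolute value. In powers of $1-u$, the polynomial of degree $n$ has absolute coefficient sum $\sum_i\binom ni\binom{n+i}i\le8^n$. Hence $\sum_i|c_i|\le2k^28^k$.

Finally, we compute $\nabla L_{J,y}$ by listing the multisets of size less than $k$ from $J$. This takes time $(BM)^{O(k)}$. ∎

**Proof of Theorem 2.** Fix a vector $\mathbf p$ attaining $\mathrm{OPT}$. Let $\mathbf z^*=\alpha_k\mathbf r(g_{\mathbf p})$, which lies in $[0,2]^M$. Define the potential

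$$\Phi=\|\mathbf z-\mathbf z^*\|_2^2+\|\mathbf w-\mathbf w_{\mathbf p}\|_2^2.$$

Initially $\Phi\le M+1$. Clipping never increases $\Phi$.

*Sampling error.* Let $\mathcal E$ be the event that, in every test and for every class $y$:

- the empirical error of the current $h_{\mathbf w}$ is at least $\mathbf r(h_{\mathbf w})[y]-\delta$;
- the empirical error of $g_{\mathbf p}$ is at most $\mathbf r(g_{\mathbf p})[y]+\delta$.

Each test uses fresh samples, and there are at most $N_{\max}$ tests. Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le2N_{\max}Me^{-2m\delta^2}\le T^{-2}.$$

We work on $\mathcal E$ until we take expectations.

*Repairs decrease the potential.* Before clipping, a repair is a gradient step of size $\beta$ on the affine function $A(\mathbf z,\mathbf w)=\Lambda_y(\mathbf w)-\mathbf z[y]$. We have $\|\nabla A\|_2^2\le1+G^2$, and $A>3\delta$ at the current point. By Lemma 1(i),

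$$A(\mathbf z^*,\mathbf w_{\mathbf p})\le\alpha_k\delta\le2\delta.$$

A repair therefore changes $\Phi$ by at most $-2\beta\delta+\beta^2(1+G^2)=-\beta\delta$.

Step 4 changes only $\mathbf z$, which stays in $[0,2]^M$. It thus increases $\Phi$ by at most $4M$. Since $\Phi\ge0$, there are at most $(M+1+4MT)/(\beta\delta)$ repairs.

At most $T$ tests do not lead to a repair. The number of tests is thus at most $7MT/(\beta\delta)<N_{\max}$, and the limit is never reached.

*The budgets are met.* It follows that every prediction is made after a successful test. By Lemma 1(ii) and the definition of $\mathcal E$,

$$\mathbf r(h_t)[y]\le\Lambda_y(\mathbf w)+\delta\le\mathbf z_t[y]+4\delta\qquad\text{for all }t,y.\tag{7}$$

*The budgets have small regret.* Step 4 changes $\Phi$ by at most $-2\eta\langle\hat{\mathbf q}_t,\mathbf z_t-\mathbf z^*\rangle+\eta^2\kappa^2$, and repairs only decrease it. Summing over $t$,

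$$\sum_{t=1}^T\langle\hat{\mathbf q}_t,\mathbf z_t-\mathbf z^*\rangle\le\frac{M+1}{2\eta}+\frac{\eta\kappa^2T}2=\kappa\sqrt{(M+1)T}.\tag{8}$$

*Taking expectations.* The vector $\mathbf z_t$ is independent of $\mathbf x_t$. Hence

$$\mathbb E\Big[\frac1T\sum_t\ell(h_t;\mathbf q_t)\Big]-\alpha_k\mathrm{OPT}=\mathbb E\Big[\frac1T\sum_t\langle\mathbf r(h_t)-\mathbf z_t,\mathbf q_t\rangle\Big]+\mathbb E\Big[\frac1T\sum_t\langle\hat{\mathbf q}_t,\mathbf z_t-\mathbf z^*\rangle\Big].$$

On $\mathcal E$, the two averages on the right are bounded by (7) and (8). Outside $\mathcal E$, they are at most $1$ and $2\kappa\sqrt M$. Using $M\ge2$ and $\kappa\ge1$, the right side is at most

$$\frac4{\sqrt T}+\kappa\sqrt{\frac{M+1}T}+\frac{1+2\kappa\sqrt M}{T^2}\le7\kappa\sqrt{\frac MT}.$$

*Running time.* The tests use at most $N_{\max}Mm=(BM)^{O(k)}\tilde O(T^3)$ samples. For each sample, Algorithm 1 evaluates at most $M^2$ functions $L_{J,y}$. We store $\mathbf w$ as a sparse vector, and Lemma 2 gives the stated bound. ∎

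**Proof of Theorem 3.** In each run of Algorithm 2, keep $\delta$, $\beta$, $N_{\max}$ and $m$ at their values for horizon $T$. Set $\eta$ according to the length of that run's block $I$. As the comparator for the run, use weights $\mathbf p_I$ that are optimal for the first round of $I$.

There are at most $4T$ runs. With probability at least $1-4/T$, every run therefore satisfies (7), and satisfies (8) over its block with $|I|$ in place of $T$.

For $t\in I$, the loss of $g_{\mathbf p_I}$ exceeds $\min_{\mathbf p}\ell(g_{\mathbf p};\mathbf q_t)$ by at most the $\ell_1$ variation of $\mathbf q$ within $I$. For the copy with period $\tau$, these differences sum to at most $\tau V$. That copy has at most $2T/\tau$ blocks, so its bounds (8) sum to $O(\kappa T\sqrt{M/\tau})$.

Let $\bar{\mathbf z}_t$ be the average of the copies' budgets under the Hedge weights, and let $h_t$ be the same mixture of their classifiers. Then (7) holds for $h_t$ and $\bar{\mathbf z}_t$. The losses given to Hedge are at most $2\kappa\sqrt M$ in absolute value, and there are $O(\log T)$ copies. On every sample path, $\sum_t\langle\bar{\mathbf z}_t,\hat{\mathbf q}_t\rangle$ thus exceeds the corresponding sum for any copy by at most $O(\kappa\sqrt{MT\log\log T})$.

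The vector $\bar{\mathbf z}_t$ is independent of $\mathbf x_t$. Taking expectations as before, the additive term is

$$O\Big(\frac{\tau V}T+\kappa\sqrt{\frac M\tau}+\kappa\sqrt{\frac{M\log\log T}T}\Big)$$

for every power of two $\tau\le T$. Choose $\tau$ within a factor $2$ of $\min\{T,(\kappa\sqrt M\,T/V)^{2/3}\}$. This is possible because $V\le2T$. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 4(a).** We reduce from directed feedback vertex set. This problem contains vertex cover, so it is NP-hard to approximate within $1.36$ [23]. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant [24, Theorem 1.1].

Take a loopless digraph on $[M]$ whose smallest feedback vertex set has size $F^*\ge1$. Let $\mathrm{out}(y)$ be the set of out-neighbors of $y$. Class $y$ has score vector $\mathbf e_y$ with probability $2/3$, and $\mathbf e_y+2\cdot\mathbf 1_{\mathrm{out}(y)}$ otherwise. Every $\mathbf q_t$ is uniform. The confusion matrix is $\frac23I+\frac13P$ for a known stochastic matrix $P$, so Assumption 1 holds with $\kappa\le3$.

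Let $F(\mathbf p)$ be the set of classes whose second score vector is misclassified by $g_{\mathbf p}$. Suppose that $y\notin F(\mathbf p)$ and $j\in\mathrm{out}(y)$. Then $\mathbf p[y]\ge2\mathbf p[j]$, and equality forces $y<j$. On a cycle that avoids $F(\mathbf p)$, all weights would be zero and the labels would increase all the way around, which is impossible. So $F(\mathbf p)$ is a feedback vertex set, and

$$\ell(g_{\mathbf p};\mathbf q_t)\ge\frac{|F(\mathbf p)|}{3M}.$$

Conversely, take a smallest feedback vertex set. List the other vertices in topological order, followed by the vertices of the set. Give weight $3^{-i}$ to the $i$-th vertex. Only the second score vectors of the set can then be misclassified. Hence $\mathrm{OPT}=F^*/(3M)$.

Fix a constant $\gamma>0$. Simulate the algorithm for $T=\mathrm{poly}(M)$ rounds, so that its additive term is at most $\gamma/(3M)$. The smallest set $F(\mathbf p_t)$ has expected size at most $(\alpha+\gamma)F^*$. Markov's inequality and repetition give an $(\alpha+2\gamma)$-approximation with high probability. Taking $\gamma$ small proves both claims. ∎

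**Proof of Theorem 4(b).** By adding negated variables, it suffices to learn monotone disjunctions. Let $(\mathbf v,\sigma)$ have an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$, and let $\gamma>0$ be the target accuracy.

If one value of $\sigma$ has probability $O(\gamma)$, which we can test by sampling, a constant predictor suffices. Otherwise, we can sample $\mathbf v$ given either value of $\sigma$ by rejection.

Build an instance with $M=2n$ as follows. Draw $(\mathbf v,\sigma)$. Choose $y$ uniformly from $\{1,\dots,n\}$ if $\sigma=1$, and uniformly from $\{n+1,\dots,2n\}$ otherwise. Then generate the input:

- With probability $2/3$, it carries a tag naming $y$ and has score vector $\mathbf e_y$.
- Otherwise, it has no tag and has score vector $(2\mathbf v,1,0,\dots,0)$.

Use this distribution in every round, and call its label marginal $\mathbf q$. Assumption 1 holds with $\Gamma=\frac32\mathbf e_y$ on inputs tagged $y$, and $\Gamma=\mathbf 0$ on untagged inputs.

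A classifier $h$ gives a binary predictor: output $1$ when $h$ returns a label in $[n]$ on the untagged input built from $\mathbf v$. Let $\mathrm{err}(h)$ be the error of this predictor. Given $(\mathbf v,\sigma)$, the label is uniform on $n$ classes, so

$$\ell(h;\mathbf q)\ge\frac13\Big(1-\frac{1-\mathrm{err}(h)}n\Big).$$

Equality holds when $h$ is correct on all tagged inputs.

For a disjunction on $I\subseteq[n]$, put weight $3$ on $I\cup\{n+1\}$ and weight $1$ elsewhere. This re-weighting is correct on tagged inputs, and its binary predictor is that disjunction.

Take $\varepsilon=\gamma/(6n)$. Choose $T=\mathrm{poly}(n,1/\gamma)$ so that the additive term is at most $\varepsilon$. For a uniformly random round $t$, we have $\mathbb E\,\ell(h_t;\mathbf q)\le\mathrm{OPT}+2\varepsilon$. Hence $\mathbb E\,\mathrm{err}(h_t)$ exceeds the error of the best disjunction by at most $6n\varepsilon=\gamma$. Repetition and validation on fresh samples give excess error $O(\gamma)$ with high probability, in polynomial time. ∎
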